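# Real-time biocomputation using slow gene regulatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feed-forward Gene Regulatory Networks (GRNs) of Hill equations approximate positive continuous functions once they reach a steady state. We ask how far this extends to changing inputs when no protein has a lifetime below one time unit. We use the deterministic Hill model without delays, with no bound on the affinities. A network with Hill coefficient $n\ge1$ that rests at a positive steady state needs a time $(2n-1)^{-1}\log(1/\delta)-O(1)$ to double its output after a small relative input step $\delta$, whatever its size or wiring. For $n=2$ the leading constant is attained.

Networks that never rest can do much better. For $n=2$ we build a ring of genes that fire in turn. With it we characterize the positive fading-memory filters that GRNs can approximate without lag on bounded, equicontinuous inputs. If the output is a pooled concentration, the only condition is that the target never falls faster than a protein decays. If it is a ratio of two such concentrations, or the activity of a promoter regulated by the network's own proteins, the only condition is that the long-run rate of variation of its logarithm is at most 2 or 4, respectively. For fixed $\delta$, detecting a step within a time $\tau$ takes $1/\tau$ genes, up to logarithmic factors. The ring needs a suitable initial state and a very large dynamic range.

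## I. Introduction

A cell must answer its environment while that environment is still changing, and transcription is a slow tool for the purpose. When proteins are removed mainly by dilution, each step of a regulatory cascade can cost a large part of a cell cycle (Rosenfeld and Alon 2003). Some motifs shorten the wait, notably negative autoregulation (Rosenfeld et al. 2002) and the incoherent feed-forward loop (Mangan and Alon 2003). Trade-offs between gain and duration are known for linear cascades (Chaves et al. 2004). There are also general limits on the steady-state responses of kinetic schemes (Owen and Horowitz 2023; Floyd et al. 2024). These results leave open how fast an arbitrarily large, nonlinear network of slow genes can be.

The theory of neural networks passed from static functions to signals long ago. Its natural targets are filters with fading memory (Boyd and Chua 1985), which liquid state machines and echo state networks approximate (Maass et al. 2002; Grigoryeva and Ortega 2018). For GRNs, Seoane and Solé (2013) gave a constructive argument that feed-forward networks of Hill equations approximate positive continuous functions at steady state. They suggested that feedback and dynamics would add to this power.

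Chemical computation in time has since received much attention, including the approximation of fading-memory operators by reaction networks (arXiv:2612.42287). Dack et al. (2024) approximate arbitrary dynamics using sufficiently fast auxiliary species. Closest to our work, Doty et al. (2025) implement polynomial differential equations exactly, encoding each variable as a ratio of two transcription factors. Their common degradation rate is chosen to fit the target, and exceeds the peak relative rate of decline of every simulated variable.

In this paper the degradation rate is fixed in advance. Which computations can then be done in real time? Does feedback help on tasks that need no memory? How many genes does a given speed cost? We answer the first question with necessary and sufficient conditions for three kinds of output. For ratios, peak rates turn out to be irrelevant to approximation, and only a long-run average counts. The second answer is yes, even for copying the input. The third is settled up to logarithms for step detection.

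Our construction borrows several ideas. Slow devices that take turns are used in time-interleaved converters (Black and Hodges 1980), and explain the fast response of asynchronous neural populations (Knight 1972; Gerstner 2000). Our genes fire through the quadratic blow-up familiar from Ermentrout and Kopell (1986). They pass graded values under the control of pulses, as in the neural chains of Sornborger et al. (2015). The difficulty here is that no variable can be reset quickly, including those that form the clock.

Section II proves the lower bounds and shows that the one for resting networks is sharp. Section III builds the ring and characterizes real-time computation. Section IV treats two concrete tasks, and section V discusses the limitations.

## II. A speed limit for synthetic GRN

### A. Mathematical description of the networks

We use the equations of Seoane and Solé, with arbitrary wiring. There are $N$ genes with protein concentrations $y_i$, and $d$ positive, piecewise continuous inputs $x_l$. Writing $z=(1,x,y)$, so that $z_0=1$,

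$$
\dot y_i=g_i(z)-\kappa_i y_i,\qquad g_i(z)=\frac{\sum_j\alpha_{ij}z_j^n}{\sum_j\beta_{ij}z_j^n}. \tag{1}
$$

Here $n\ge1$, and the unit of time is such that $0<\kappa_i\le1$. All affinities are nonnegative, each gene has some $\alpha_{ij}>0$, and $\beta_{i0}>0$. We also require $\beta_{ij}>0$ whenever $\alpha_{ij}>0$, so that production saturates.

A network comes with a positive initial state at $t=0$, independent of the input. Its concentrations then stay positive and are bounded above, uniformly in the input. We will often use that $e^ty_i(t)$ is nondecreasing.

A *reporter* is a sum $Y=\sum_i c_iy_i$ with $c_i\ge0$, not all zero. This covers a single gene. It also covers the pooled yield of several pathways making the same protein, which is the output used by Seoane and Solé.

A network is *resting* at a constant input if its solution converges to a steady state with positive concentrations. Every feed-forward network is resting, by induction along its layers.

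### B. Turnover and response time

The *turnover* of gene $i$ along a solution is

$$
r_i=\frac{g_i}{y_i}=\kappa_i+\frac{d}{dt}\log y_i . \tag{2}
$$

It sets the pace at which the gene can react. Put $\nu=2n-1$ and, for $0<\delta<\log 2$,

$$
T_n(\delta)=\frac1\nu\log\frac{1-2^{-\nu}}{1-e^{-\nu\delta}}=\frac{\log(1/\delta)}{2n-1}+O(1).
$$

**Lemma 1.** *Let $y,\tilde y$ be two solutions of one network that agree at $t_0$. Suppose that their inputs satisfy $1\le\tilde x_l/x_l\le e^\delta$ on $[t_0,t_1]$. If a reporter has $\tilde Y(t_1)\ge2Y(t_1)$, then the turnovers along $y$ satisfy*

$$
\int_{t_0}^{t_1}\max_i r_i\,dt\ge T_n(\delta).
$$

*Proof.* Let $\xi_i=\log(\tilde y_i/y_i)$, $\gamma_i=\log(\tilde g_i/g_i)$ and $r=\max_ir_i$. By (2),

$$
\dot\xi_i=r_i\left(e^{\gamma_i-\xi_i}-1\right). \tag{3}
$$

Set $a=\max(\delta,\max_i\xi_i)$, $b=\max(0,-\min_i\xi_i)$ and $D=a+b$. Every ratio $\tilde z_j/z_j$ lies in $[e^{-b},e^a]$. The numerator and denominator of $g_i$ therefore change by factors in $[e^{-nb},e^{na}]$, and $|\gamma_i|\le nD$.

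The functions $a,b$ are locally Lipschitz, and $nD\ge a,b$. Applying (3) to the extreme indices gives, almost everywhere,

$$
\dot a\le r\left(e^{nD-a}-1\right),\qquad \dot b\le r\left(1-e^{b-nD}\right).
$$

Adding these, $\dot D\le re^{b-nD}(e^{\nu D}-1)\le r(e^{\nu D}-1)$. Equivalently,

$$
\frac d{dt}\log\left(1-e^{-\nu D}\right)\le\nu r .
$$

We have $D(t_0)=\delta$. Some gene has doubled at $t_1$, so $D(t_1)\ge\log2$. Integration gives the claim. ∎

Call a network with one input and a reporter a *$(\delta,\tau)$-detector* if the following holds for all sufficiently large $t_0$. When the input is always $1$, we have $Y(t_0+\tau)\le1$. When it steps from $1$ to $e^\delta$ at $t_0$, we have $Y(t_0+\tau)\ge2$.

**Theorem 1.** *Let $0<\delta<\log2$. Every $(\delta,\tau)$-detector with $N$ genes satisfies $N\tau\ge T_n(\delta)$. If it is resting at input $1$, then $\tau\ge T_n(\delta)$, whatever $N$ is.*

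*Proof.* Compute the turnovers along the solution with constant input. If the network is resting, then $r_i\to\kappa_i\le1$, and we let $t_0\to\infty$ in Lemma 1.

In general, apply Lemma 1 to $J$ consecutive windows of length $\tau$, starting at a fixed large time $t_0$. By (2) and the upper bound on concentrations,

$$
J\,T_n(\delta)\le\sum_i\int_{t_0}^{t_0+J\tau}r_i\,dt\le NJ\tau+C,
$$

with $C$ independent of $J$. Now let $J\to\infty$. ∎

### C. Cascades that reach the limit

**Theorem 2.** *For $n=2$ and $\delta\to0$, there are feed-forward $(\delta,\tau)$-detectors with $\tau=(1+o(1))T_2(\delta)$.*

*Proof.* Put $A_0=x$ and $B_0=1$, and consider the double cascade

$$
\dot A_{j+1}=(A_j/B_j)^2-A_{j+1},\qquad \dot B_{j+1}=(B_j/A_j)^2-B_{j+1}.
$$

All concentrations equal $1$ until the step, which we shift to time $0$. Write $Ef(t)=\int_{-\infty}^te^{s-t}f(s)\,ds$ and $D_j=\log(A_j/B_j)$. Then $A_{j+1}=Ee^{2D_j}$ and $B_{j+1}=Ee^{-2D_j}$. By induction, each $D_j$ is nonnegative and nondecreasing. Jensen's inequality gives

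$$
D_{j+1}\ge\log A_{j+1}\ge2ED_j. \tag{4}
$$

Fix $\eta>0$. While $D_j\le\eta$ we also have

$$
-\log B_{j+1}\ge E(1-e^{-2D_j})\ge2e^{-2\eta}ED_j,
$$

so $D_{j+1}\ge\lambda ED_j$ with $\lambda=2+2e^{-2\eta}$. If $D_0,\dots,D_J$ are all at most $\eta$ at $t=J/\lambda$, it follows that

$$
\eta\ge D_J(t)\ge\delta\lambda^Je^{-t}\frac{t^J}{J!}\ge\frac{\delta\,e^{(\lambda-1)t}}{e\sqrt J}.
$$

Hence some $D_j$ exceeds $\eta$ by a time $t=(1+o(1))\log(1/\delta)/(\lambda-1)$. From (4),

$$
\log A_{j+M}(t+s)\ge2^M\eta\,(E^M\mathbf 1_{[0,\infty)})(s).
$$

This exceeds $\log3$ for some $M,s$ depending only on $\eta$. We take $A_{j+M}$ as reporter, and note that $\lambda-1\to3$ as $\eta\to0$.

Finally, to meet the conditions on (1), add $\omega(1+A_j^2+B_j^2)$ to the numerator and denominator of both production rates in each layer. The rest state is unchanged. For small $\omega>0$ the reporter still exceeds $2$ at time $t+s$, by continuous dependence. ∎

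## III. Filter approximation by synthetic GRN

Equation (2) limits the average turnover of a gene, but allows short bursts. We now arrange for some genes to be bursting at every moment.

From here on $n=2$, and every gene that we build has $\kappa_i=1$. The design has one small parameter $h$. The symbols $O(\cdot)$ and $o(1)$ refer to $h\to0$, uniformly in time, in the gene and in the input.

We allow the production rates in (5) and (7) below to be replaced by any nonnegative rates within $h^{20}$ of them. Concentrations remain in a bounded box, on which the rates depend uniformly continuously on the affinities. The constructions therefore survive sufficiently small changes of the affinities. In particular, all affinities and basal rates can be made positive.

### A. A ring of Hill equations

Take $K=\lceil12h^{-1}\log(1/h)\rceil$ genes $p_k$, with indices modulo $K$, and let

$$
\dot p_k=\frac1h\,\frac{S_k}{h^6+S_k+h^{-9}p_{k+2}^2}-p_k,\qquad S_k=p_k^2+h^{12}p_{k-1}^2. \tag{5}
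$$

Each gene activates itself, weakly activates its successor, and is repressed by the gene two places ahead. We start from any state with $h^5\le p_0\le2h^5$ and all other concentrations in $(0,h^{11}]$.

Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which $p_{k+1}=h^5$. We call $I_k=[\sigma_k,\sigma_{k+1}]$ the $k$-th *tick*. Ticks are numbered by all integers $k\ge0$, so a gene fires once every $K$ ticks. For $k<0$ we put $\sigma_k=-\infty$.

Let $s_*$ be the blow-up time of

$$
B'=s^2+B^2,\qquad B(0)=0. \tag{6}
$$

Comparison with $B'=1+B^2$, before and after $s=1$, shows that $1<s_*\le1+\pi/2<3$.

**Lemma 2.** *For small $h$ all ticks exist, and:*

1. *$\sigma_{k+1}-\sigma_k=(s_*+o(1))h$ for $k\ge0$. In particular, each tick lasts between $h$ and $3h$.*
2. *On $I_k$ we have $p_k(\sigma_k+hs)=s+O(h)$ and $p_{k+1}\le h^5$.*
3. *For $k>-K$ and $\max(0,\sigma_k)\le t\le\sigma_{k+K-1}$, we have $p_k(t)\le\max(10e^{\sigma_k-t},h^{11})$.*

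*Proof.* Assume the statements up to time $\sigma_m$, which is true for $m=0$. Let $\bar\sigma=\min(\sigma_{m+1},\sigma_m+3h)$. We extend them to $\bar\sigma$, and then show that $\bar\sigma=\sigma_{m+1}$.

*Genes that have fired decay.* We prove statement 3 up to $\bar\sigma$ for $k=m+2-K,\dots,m$, in this order. Put $u=e^{\sigma_k-t}$ and $V=\max(10u,h^{11})$.

The predecessor satisfies $h^6p_{k-1}\le V$. This follows from statement 3 for $k-1$, except for the first $k$ during the current tick, where it follows from $p_{m+1}\le h^5$. Thus $S_k\le2V^2$ for as long as $p_k\le V$. There are three ranges of time, and only the last occurs if $k<0$.

For $t\le\sigma_k+9h$, the production rate is at most $h^{-1}+h^{20}$. Hence $p_k/u\le9+o(1)$.

Next let $t>\sigma_k+9h$ and $10u\ge h^{11}$. Tick $k+2$ has been completed, so $p_{k+2}(\sigma_{k+3})\ge1$ and therefore $p_{k+2}(t)\ge u$. While $p_k\le V$,

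$$
\frac d{dt}\frac{p_k}u\le\frac{200\,u}{h\,(h^6+h^{-9}u^2)}+\frac{h^{20}}u .
$$

Since $dt=-du/u$, the total increase of $p_k/u$ in this range is at most

$$
\frac{200}h\int_0^\infty\frac{du}{h^6+h^{-9}u^2}+10h^9=100\pi h^{1/2}+10h^9 .
$$

So $p_k/u$ stays below $10$.

Finally, let $10u\le h^{11}$. At $p_k=h^{11}$ the production rate is at most $2h^{15}+h^{20}<h^{11}$, so this level cannot be crossed upwards. Statement 3 follows.

Our choice of $K$ gives $10e^{-(K-3)h}\le h^{11}$. Consequently $p_{m+1}(\sigma_m)\le h^{11}$, and $p_{m+2},p_{m+3}\le h^{11}$ on $[\sigma_m,\bar\sigma]$. On this interval, the repression terms of genes $m$ and $m+1$ are at most $h^{13}$.

*The current gene rises linearly.* Use the time $s=(t-\sigma_m)/h\le3$, and write $p=p_m$. From $p'\le1+h^{21}$ we get $p\le s+O(h)\le4$. For $h^5\le p\le4$,

$$
p'\ge\frac{p^2}{2h^6+p^2}-hp-h^{21}\ge(1-5h)\frac{p^2}{2h^6+p^2}.
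$$

Thus $p$ increases and $(p-2h^6/p)'\ge1-5h$. It follows that $p\ge(1-5h)s-2h$, which proves statement 2.

*The next gene fires on time.* Let $B=h^{-6}p_{m+1}$. Then $B(0)\le h^5$, and the tick ends when $B=1/h$. Until then $S_{m+1}=h^{12}(B^2+p^2)=O(h^{10})$, so

$$
B'=(1+O(h^4))(B^2+p^2)-hB+O(h^{15}).
$$

By Gronwall's inequality, $B$ converges to the solution of (6) on every compact subinterval of $[0,s_*)$. Moreover, $B'\ge B^2/2$ whenever $B\ge1$. After reaching a fixed large level $L$, it therefore reaches $1/h$ within a further time $2/L$. Since $L$ is arbitrary, the tick ends at $s=s_*+o(1)<3$. None of these estimates depends on $m$. ∎

### B. Clocked genes

The ring proteins decay slowly, but two neighbours together can open a promoter for a single tick. A gene is *clocked at tick $k$*, and so at all ticks congruent to $k$ modulo $K$, if

$$
\dot y=\frac{3a}{s_*^3h}\,\frac{p_k^2}{R+hp_k^2+h^{-9}p_{k+1}^2}-y,\qquad R=1+\sum_jb_jz_j^2. \tag{7}
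$$

Here $a\ge h$, $b_j\ge0$, and the $z_j$ are inputs or other proteins. This is an equation of the form (1). We start it with $0<y(0)\le h^{11}$.

**Lemma 3.** *A clocked gene has $y=O(a)$ at all times. If it is clocked at tick $k\ge0$, then on $[\sigma_{k+2},\sigma_{k+K}]$ its production rate is $O(ah^8)$, and*

$$
y(t)=(1+o(1))\frac a{\hat R}\,e^{\sigma_k-t}+O(ah^8). \tag{8}
$$

*The number $\hat R$ lies between the infimum and the supremum of $R$ on $I_k\cup I_{k+1}$. The estimates are uniform in $a$ and $R$.*

*Proof.* Call these extreme values $R_-$ and $R_+$. On $I_k$ the denominator in (7) is $R+O(h)=R(1+O(h))$. By Lemma 2,

$$
\frac1h\int_{I_k}p_k^2\,dt=\frac{s_*^3}3+o(1).
$$

The amount produced during $I_k$ thus lies between $(1-o(1))a/R_+$ and $(1+o(1))a/R_-$.

On $I_{k+1}$ we have $p_k\le10$, and $p_{k+1}(\sigma_{k+1}+hs)\ge s/2$ for $s\ge Ch$, with $C$ an absolute constant. The amount produced there is at most

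$$
O(a)\left(\frac h{R_-}+\int_{Ch}^\infty\frac{h^9}{s^2}\,ds\right)=O\!\left(\frac{ah}{R_-}+ah^8\right).
$$

On $[\sigma_{k+2},\sigma_{k+K}]$ we have $p_k\le\max(10e^{\sigma_k-t},h^5)$ and $p_{k+1}\ge e^{\sigma_k-t}$. The production rate is therefore $O(ah^8)$. The same bound holds before the gene is first clocked, when $p_k\le h^5$.

A full cycle reduces existing protein by a factor at most $e^{-Kh}\le h^{12}$. By induction over cycles, $y(\sigma_k)=O(ah^8)$. Variation of constants now gives both claims. ∎

### C. Circuits of repressors

By (8), a clocked gene evaluates the gate

$$
w\mapsto\frac a{1+\sum_jb_jw_j^2}\qquad(a>0,\ b_j\ge0)
$$

within two ticks, and then stores the result with a known decay. A *repressor circuit* is a finite sequence of such gates, each fed by the arguments and by earlier gates. Its output is the last gate. We need a version of the approximation result of Seoane and Solé for these circuits. As in their argument, we sharpen thresholds with cascades and then add up steps.

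**Lemma 4.** *Every positive continuous function $f$ on a compact set $Z\subset(0,\infty)^m$ is a uniform limit of outputs of repressor circuits.*

*Proof.* Let $\mathcal C$ be the set of strictly positive uniform limits. It contains $1/(b_0+\sum_jb_jw_j^2)$ whenever the $w_j$ are coordinates or members of $\mathcal C$, and the coefficients are nonnegative and not all zero. It is closed under positive scaling and under $w\mapsto w^{-2}$, hence under $w\mapsto w^4$.

For $\xi\in Z$, it follows that $\mathcal C$ contains

$$
w_\xi(z)=\Big(\sum_i\left[2(z_i/\xi_i)^2+(\xi_i/z_i)^4\right]\Big)^{-1}.
$$

By the inequality of arithmetic and geometric means, $w_\xi$ attains its maximum only at $\xi$.

Let $A,B\subset Z$ be disjoint compact sets. For $\xi\in A$, rescale $w_\xi$ so that it exceeds $1$ at $\xi$ and is below $1$ on $B$. Finitely many of the sets $\{w_\xi>1\}$ cover $A$. Summing over these, the functions

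$$
\psi=\Big(1+\sum_\xi w_\xi^{2\cdot4^j}\Big)^{-1}\in\mathcal C
$$

take values in $(0,1]$. As $j\to\infty$ they tend uniformly to $0$ on $A$ and to $1$ on $B$.

Now put $G=1/f$ and $G_0=\min G$, and fix $\eta>0$. For $1\le r\le\lceil(\max G-G_0)/\eta\rceil$, take such a function $\psi_r$ for

$$
A=\{G\le G_0+(r-1)\eta\},\qquad B=\{G\ge G_0+r\eta\}.
$$

For large $j$, the sum $G_0+\eta\sum_r\psi_r^2$ is within $2\eta$ of $G$. Its reciprocal belongs to $\mathcal C$. Letting $\eta\to0$ gives $f\in\mathcal C$. ∎

### D. Recurrent GRN as real-time approximators

Let $\mathcal X$ be a nonempty set of signals from $\mathbb R$ to a compact box in $(0,\infty)^d$. We assume that it is invariant under time shifts, equicontinuous, and closed under locally uniform convergence. It is then compact in that topology.

A *filter* is a continuous function $F:\mathcal X\to\mathbb R$ that depends only on the values $x(s)$ with $s\le0$. Its output at time $t$ is $F_x(t)=F(x(t+\cdot))$. Continuity is the fading-memory condition. Delays, moving averages and continuous functions of these are all filters. By compactness, the outputs of a filter are uniformly bounded and equicontinuous.

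We say that $F$ is *computable in real time* by a given kind of output if, for every $\eta>0$, there are a network and a time $t_1$ such that this output is within $\eta$ of $F_x(t)$ for all $x\in\mathcal X$ and all $t\ge t_1$.

**Lemma 5.** *Let $q\in\{1,2\}$, and let $P$ be a positive filter such that $e^{qt}P_x(t)$ is nondecreasing for every $x$. Then $P$ is computable in real time by sums $\sum_ic_iy_i^q$ with $c_i\ge0$.*

*Proof.* For $H>0$, the filter

$$
G_x(t)=\frac{P_x(t)-e^{-qH}P_x(t-H)}H
$$

is nonnegative, and

$$
\int_{-\infty}^te^{q(s-t)}G_x(s)\,ds=\frac1H\int_{t-H}^te^{q(s-t)}P_x(s)\,ds .
$$

The right side tends uniformly to $P_x(t)$ as $H\to0$. Fix a small $H$.

The *samples* $1/(1+x_l(-s)^2)$, with $s\ge0$, separate input histories. By the Stone–Weierstrass theorem, $G^{1/q}$ is uniformly close to a continuous function of finitely many samples. We may take this function to be positive. By Lemma 4, we may replace it by a repressor circuit with $M$ gates. Let $\Phi$ be the resulting filter. It remains to compute

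$$
\int_{-\infty}^te^{q(s-t)}\Phi_x(s)^q\,ds. \tag{9}
$$

Keep the circuit fixed and let $h\to0$. To each ring position $k$ we attach a *bank* of clocked genes.

For each sample $(l,s)$, the bank has a gene with $a=1$ and $R=1+x_l^2$, clocked at tick $k-2M-\lceil s/(s_*h)\rceil$. For $k\ge K$, that tick begins at time $\sigma_k-s+o(1)$. The offset is $O(1/h)$ ticks, which is $o(K)$, so the gene is not clocked again before it is read. By Lemma 3 and equicontinuity, its concentration during ticks $k-2M+2,\dots,k+1$ is

$$
\frac{e^{-s}}{1+x_l(\sigma_k-s)^2}+o(1).
$$

For gate $i=1,\dots,M$, the bank has a gene clocked at tick $k-2(M-i)$. It uses the coefficients of that gate, except that the coefficient of each sample is multiplied by $e^{2s}$. All gates are evaluated within a time $O(h)$. Applying Lemma 3 to each in turn, we find that the last gene $y_k$ of the bank satisfies

$$
y_k(t)=(\Phi_x(\sigma_k)+o(1))\,e^{\sigma_k-t}+O(h^8),\qquad \sigma_{k+2}\le t\le\sigma_{k+K}. \tag{10}
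$$

Take as output $s_*h\sum_ky_k^q$, summed over the $K$ banks. For $t\in I_m$ with $m\ge2K$, label the banks $k=m-K+1,\dots,m$. The last two contribute $O(h)$, and (10) applies to the rest. The terms $O(h^8)$ contribute $O(Kh^9)=o(1)$ in total.

Since $\sigma_{k+1}-\sigma_k=(1+o(1))s_*h$, what remains is a Riemann sum for (9), up to $o(1)$. Its mesh tends to zero, and it covers an interval of length at least $(K-2)h\to\infty$. It therefore converges to (9), uniformly in $x$ and in $t\ge\sigma_{2K}$. ∎

For a positive filter, define its *sustained rate of variation* as

$$
\rho(F)=\sup_{H>0}\ \limsup_{T\to\infty}\ \sup_{x\in\mathcal X}\ \frac1T\int_0^T\frac{|\log F_x(t)-\log F_x(t-H)|}H\,dt .
$$

It can be small even when the output changes very abruptly, provided that such changes are rare.

**Theorem 3.** *Let $F$ be a positive filter on $\mathcal X$, and consider networks (1) with $n=2$ and $\kappa_i\le1$. Then $F$ is computable in real time*

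1. *by a reporter if and only if $e^tF_x(t)$ is nondecreasing for every $x\in\mathcal X$;*
2. *by a ratio of two reporters if and only if $\rho(F)\le2$;*
3. *by the production rate of one gene, not directly regulated by the inputs, if and only if $\rho(F)\le4$.*

*In each case the networks can be chosen with all $\kappa_i=1$, and with feedback only in a ring that does not read the input.*

*Proof.* Sufficiency in part 1 is Lemma 5 with $q=1$. For necessity, $e^tY(t)$ is nondecreasing for every reporter. Given an input and two times, shift the input so that both times come after $t_1$, and let $\eta\to0$.

We treat parts 2 and 3 together, with $q=1$ and $q=2$ respectively. Write $f=\log F$.

*Necessity.* The output is a quotient $P/Q$ for which $U=\log P+qt$ and $V=\log Q+qt$ are nondecreasing. Both have fixed initial values and are at most $qt+C$, uniformly in the input.

Since $F$ is bounded away from zero, we may assume $|U-V-f_x|\le\eta$ for $t\ge t_1$. With $t_2=t_1+H$,

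$$
\int_{t_2}^{t_2+T}\big(U(t)-U(t-H)\big)\,dt\le H\big(U(t_2+T)-U(t_1)\big)\le H(qT+C'),
$$

and likewise for $V$. Hence

$$
\frac1T\int_{t_2}^{t_2+T}\frac{|f_x(t)-f_x(t-H)|}H\,dt\le2q+\frac{2C'}T+\frac{2\eta}H .
$$

Shift invariance lets us replace $t_2$ by $0$ in the supremum over $x$. Letting $T\to\infty$ and then $\eta\to0$ gives $\rho(F)\le2q$.

*Sufficiency.* Suppose $\rho(F)\le2q$, and drop the subscript $x$. For small $H$ and for $\lambda<1$ close to $1$, the filter

$$
\bar f(t)=\frac\lambda H\int_{t-H}^tf(s)\,ds
$$

is uniformly close to $f$. Its derivative is the filter $v(t)=\lambda(f(t)-f(t-H))/H$. Write $v=v^+-v^-$ for the decomposition into positive and negative parts.

The long-run average of $|v|$ is at most $2q\lambda$, uniformly in $x$, and the integrals of $v$ are uniformly bounded. Since $v^+=(|v|+v)/2$, there is a $T$ such that

$$
\mu(t):=\frac1T\int_0^Tv^+(t-s)\,ds\le q
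$$

for all inputs and all times. Define the filter

$$
u(t)=\int_0^T\Big(1-\frac sT\Big)v^+(t-s)\,ds .
$$

Then

$$
\dot u=v^+-\mu\ge-q,\qquad \frac d{dt}(u-\bar f)=v^--\mu\ge-q .
$$

Lemma 5 therefore applies to both $P=e^u$ and $Q=e^{u-\bar f}$, whose quotient is $e^{\bar f}$. Both are bounded above and away from zero, and one ring can drive both sets of banks. If $\hat P,\hat Q$ are the computed sums, then $\hat P/\hat Q$ approximates $F$.

For $q=1$ this is a ratio of reporters. For $q=2$, we add a gene with production rate $\hat P/(\hat Q+\omega(1+\hat P))$ and small $\omega>0$. This has the form (1). ∎

## IV. Two easy real-time tasks

### A. Using GRNs to copy a signal

Let $\mathcal X$ consist of the Lipschitz signals $x:\mathbb R\to[1,3]$ with $-x\le\dot x\le20$ almost everywhere. The target is $F_x(t)=x(t)$, which needs neither memory nor amplification.

**Corollary.** *For $n=2$, this target is computable in real time by a reporter. No network resting at input $1$, and so no feed-forward network, has a reporter that achieves accuracy $1/3$.*

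*Proof.* The first claim is part 1 of Theorem 3.

For the second, compare $x\equiv1$ with an input that rises linearly from $1$ to $3$ during $[t_0,t_0+0.1]$, for large $t_0$. Accuracy $1/3$ would give $\tilde Y\ge8/3\ge2Y$ at the end of the ramp. Some ratio $w_i=\tilde y_i/y_i$ must then reach $2$.

Put $\theta=\int_{t_0}^t\max_ir_i$. Equation (3) reads $\dot w_i=r_i(\tilde g_i/g_i-w_i)$, so $w_i\ge e^{-\theta}$. While all $w_i\le2$, we have $\tilde g_i/g_i\le9e^{2\theta}$, and hence

$$
w_i\le1+\tfrac92(e^{2\theta}-1).
$$

Reaching $2$ requires $\theta\ge\frac12\log\frac{11}9>0.1$. In a resting network, however, $\theta\le0.1+o(1)$ as $t_0\to\infty$. ∎

### B. A detection task

We finally show that the bound on the number of genes in Theorem 1 has the right dependence on $\tau$, up to logarithms.

**Theorem 4.** *Fix $n=2$ and $0<\delta<\log2$. For all sufficiently small $\tau$, the least number $N(\tau)$ of genes in a $(\delta,\tau)$-detector satisfies*

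$$
\frac{T_2(\delta)}\tau\le N(\tau)\le\frac{\log^2(1/\tau)}\tau .
$$

*The upper bound holds with a single gene as reporter.*

*Proof.* Only the upper bound remains. At each ring position $k$, attach a chain of $M$ genes clocked at ticks $k,k+2,\dots,k+2M-2$. Each has $a=1/h$ and $R=1+z^2/h$, where $z$ is the preceding protein. For the first gene, $z=e^{-\delta/2}x$.

Let $\delta/2\le u\le\log(1/(3h))$. Suppose that $z\ge e^u$ during the two ticks in which a gene reads it. By Lemma 3, during the next two ticks the concentration of that gene is at most

$$
(1+o(1))e^{-2u}+O(h^7)\le e^{-3u/2}.
$$

If instead $z\le e^{-u}$, the concentration is at least

$$
\frac{1-o(1)}{h+e^{-2u}}\ge\min\Big(e^{3u/2},\frac1{3h}\Big).
$$

The last inequality is immediate when $e^{-2u}\le h$. Otherwise it follows from $e^{3u/2}(h+e^{-2u})\le h^{1/4}+e^{-\delta/4}$.

Each gene thus exchanges high and low values, and raises the margin $u$ to $\min(3u/2,\log(1/(3h)))$. The initial margin is $\delta/2$. For an even $M=O(\log\log(1/h))$, the last gene $y_k$ of the chain therefore ends at most $3h$ if the chain read $x=1$. If it read $x=e^\delta$, that gene is at least $1/(3h)$ for two ticks.

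Let $W=\sum_ky_k^2$, and give the reporter the production rate $W/(1+h^2W)$.

With $x\equiv1$, every $y_k$ is at most $4h$ at all large times. Between firings this follows from Lemma 3, and during a firing from the monotonicity of $e^ty_k$. Thus $W\le16Kh^2=o(1)$, and the reporter eventually stays below $1$.

After a step, a new tick begins within a time $3h$. The chain that starts then makes the reporter's production rate at least $1/(10h^2)$ for two ticks. Within $3h(2M+3)$ of the step, the reporter exceeds $1/(10h)$. It then stays above $2$ for at least one time unit.

Choose $h=c\,\tau/\log\log(1/\tau)$, with $c$ small enough that $3h(2M+3)\le\tau$. The number of genes is

$$
K(M+1)+1=O\!\left(\tau^{-1}\log(1/\tau)\,(\log\log(1/\tau))^2\right),
$$

which is below the stated bound for small $\tau$. ∎

## V. Discussion

The steady-state universality of feed-forward Hill networks does not extend to real time once protein lifetimes are fixed. No increase in size allows such a network to copy a rapidly rising input. Feedback does not help either, as long as the network settles at a positive steady state. One autonomous ring removes the obstacle, and for the three outputs of Theorem 3 the only remaining restrictions come from the output itself. This gives a precise form to the expectation of Seoane and Solé that recurrent GRNs are more powerful.

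Our networks show what the model permits, and are far from laboratory designs. Each ring protein varies by a factor of at least $h^{-11}$, and we have not tried to reduce this exponent. Some growth in dynamic range is unavoidable. If every promoter satisfies $\sup g_i\le\Lambda\inf g_i$, then $\limsup r_i\le\Lambda$, and Lemma 1 gives $\tau\ge T_n(\delta)/\Lambda$ for every detector. The ring must also be started, since the empty state of (5) is stable. Molecular noise and delays in transcription or translation lie outside equation (1), and would impose further limits.

The lower bounds concern nonnegative readouts and their quotients. They do not cover an external observer who subtracts large, nearly equal signals, as is allowed in reservoir computing.

Three problems remain open. One is to close the logarithmic gap in Theorem 4. Another is to find the best joint trade-off among latency, number of genes and dynamic range. The third is to characterize the filters that resting networks can compute in real time.
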